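# Consistency of the Generalized Bayesian Information Criterion in Smooth Singular Models with Randomized Prior Means

Claude

*Autonomous unpublished manuscript*

In this paper, we study the generalized Bayesian information criterion (GBIC), which is the Laplace approximation at a posterior mode, when finitely many candidate models are compared and some of them are singular. The priors are normal, with means drawn once from an arbitrary density. We first prove a finite-sample inequality between GBIC and the exact marginal likelihood. We then show, under smoothness, variance and local identifiability conditions and for almost every true parameter, that GBIC retains at least one half of the exact log Bayes factor in favor of the true model, up to $o_p(\log N)$. This holds at all local modes of each competitor, and it gives consistency under a separation condition. We verify all the conditions for normal Markov-switching regression systems with bounded i.i.d. regressors, and for one-hidden-layer tanh networks with uniform inputs and standard normal errors. Two examples show that the fraction one half is best possible and that GBIC can be inconsistent when the prior mean is zero.

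**Keywords** Generalized Bayesian information criterion; Laplace approximation; Singular model; Markov-switching regression; Variable selection.

**Mathematics Subject Classification** Primary 62F15; Secondary 62F12, 62M05.

**Running title** GBIC for singular models.

## 1 Introduction

Bayesian model selection compares marginal likelihoods, which can rarely be computed exactly. The Bayesian information criterion (BIC, Schwarz, 1978) approximates them by a maximized likelihood and a parameter count. The generalized BIC (GBIC, Konishi et al., 2004) keeps the whole Laplace approximation (Tierney and Kadane, 1986), including the prior density and the Hessian determinant at the posterior mode.

Kabe and Kanazawa (2014) showed that GBIC is consistent for linear regression with conjugate priors, and found by simulation that the retained terms help in small samples. Barber et al. (2015) proved consistency of a Laplace criterion in high-dimensional generalized linear models. Both arguments rest on a nondegenerate Hessian. Kabe and Kanazawa proposed demand systems as the next application, citing their Markov-switching model. However, a model with superfluous regimes is *singular*: its Fisher information is degenerate at the true distribution. The same is true of overfitted neural networks and factor models, for which Laplace criteria are nevertheless used (MacKay, 1992; Hirose et al., 2011).

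For singular models, Watanabe (2009) determined the asymptotics of the exact marginal likelihood. The resulting criteria require posterior sampling (Watanabe, 2013) or knowledge of learning coefficients (Drton and Plummer, 2017). In this literature the Laplace approximation is regarded as invalid (e.g., Wei and Lau, 2023), or is studied after its determinant has been replaced by a parameter count (Rao, 2026). BIC itself is consistent in many singular problems; see Keribin (2000) for mixtures and arXiv:2612.43516 for hidden Markov models.

These results do not tell us what GBIC selects. In a singular model its determinant term is random, can be of order $\log N$, and can cancel the entire BIC penalty. Hence we ask how much of the exact Bayesian evidence survives the approximation.

In this paper, we show that at least one half survives, asymptotically, if the means of the normal priors are randomized, however slightly. The result holds for almost every true parameter under Assumptions 3.1–3.3 below. The true model must be locally identifiable at almost every point, but its competitors need not be identifiable. Parameter spaces are unbounded and the data may be dependent. With a separation condition, consistency follows. To our knowledge, this is the first general consistency theorem for the Laplace approximation with its actual Hessian in singular models.

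Our main tool is the area formula, applied to the map from a posterior mode to the prior mean that produces it. This idea comes from the Alexandrov–Bakelman–Pucci estimate and the method of sliding paraboloids (Caffarelli and Cabré, 1995; Savin, 2007).

The paper proceeds as follows. Section 2 defines GBIC and proves the finite-sample inequality. Section 3 proves the main theorem. Section 4 gives two applications and two examples showing sharpness. Section 5 discusses limitations. Auxiliary proofs are in the appendices.

## 2 Generalized Bayesian Information Criterion

Let $y$ be a sample of size $N$ and let $M_1,\dots,M_R$ be the candidates. Model $M_k$ has a positive density $g_k(y|\theta)$, where $\theta\in\mathbb R^{d_k}$ and $d_k\ge1$. Its prior is $\mathcal N(b_k,B_k)$, with $B_k$ fixed and positive definite. The marginal likelihood and GBIC are invariant under linear reparametrization, so we use coordinates in which $B_k=I$.

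We drop the index $k$ when possible. Writing $\pi(\theta|b)$ for the prior density, put

$$Q(\theta;b)=\log\{g(y|\theta)\pi(\theta|b)\},\qquad H(\theta)=-\nabla^2Q=I-\nabla^2\log g(y|\theta).$$

The marginal likelihood is $p(y|b)=\int e^{Q(\theta;b)}d\theta$. We call $\theta$ a *mode* for $b$ if $\nabla Q(\theta;b)=0$ and $H(\theta)\succeq0$. Every local maximizer of the posterior density is a mode. The criterion at a mode is

$$\mathrm{GBIC}(\theta)=-2Q(\theta;b)+\log\det H(\theta)-d\log(2\pi). \tag{2.1}$$

This is the criterion of Konishi et al. (2004), whose matrix $J$ equals $H/N$. It is intended to approximate $-2\log p(y|b)$.

### 2.1 A Finite-Sample Inequality for GBIC

For $0<s\le1$, call $\theta$ *$s$-regular* if

$$-s^{-1}I\prec H(x)\preceq s^{-2}I\qquad\text{whenever }|x-\theta|\le s. \tag{2.2}$$

Every point is called $0$-regular.

**Theorem 2.1.** *Fix $y$. Suppose that $g(y|\cdot)$ is positive and twice continuously differentiable, and that $p(y|b)<\infty$ for all $b$. Then, for almost every $b$, all modes have $\det H>0$. Moreover, for every ball $E$ of diameter one and every $s\in[0,1]$,*

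$$\int_E\frac1{p(y|b)}\sum_\theta e^{Q(\theta;b)-|\theta-b|}\det\{H(\theta)^{-1}+sI\}\,db\le e^2, \tag{2.3}$$

*where the sum is over all $s$-regular modes for $b$.*

*Proof.* Put $\beta(\theta)=\theta-\nabla\log g(y|\theta)$. Then $\theta$ is stationary for $b$ exactly when $\beta(\theta)=b$, and the Jacobian matrix of $\beta$ is $H$. The first assertion is Sard's theorem for $C^1$ maps between spaces of equal dimension.

Let $S$ be the set of $s$-regular points with $\beta(\theta)\in E$ and $H(\theta)\succ0$. Fix $a\in E$ and define

$$\Psi(\theta)=\theta+s\{\beta(\theta)-a\}.$$

Its Jacobian matrix is $I+sH$. We claim that $\Psi$ is injective on $S$. If $\Psi(\theta_1)=\Psi(\theta_2)$ with $\theta_1,\theta_2\in S$, then $u=\theta_2-\theta_1$ satisfies $|u|\le s$ and

$$0=\int_0^1u'\{I+sH(\theta_1+tu)\}u\,dt.$$

The left inequality in (2.2) forces $u=0$.

For $\theta\in S$, write $b=\beta(\theta)$ and $x=\Psi(\theta)$. Since $|x-\theta|\le s$, Taylor's theorem and the right inequality in (2.2) give $Q(x;b)\ge Q(\theta;b)-1/2$. Also,

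$$Q(x;a)-Q(x;b)=-(x-b)'(b-a)-\tfrac12|b-a|^2\ge-|\theta-b|-\tfrac32.$$

Hence $Q(\theta;b)-|\theta-b|\le Q(\Psi(\theta);a)+2$. Applying the area formula first to $\beta$ and then to $\Psi$, we obtain

$$\int_E\sum_\theta e^{Q(\theta;b)-|\theta-b|}\frac{\det(I+sH)}{\det H}\,db
\le e^2\int_Se^{Q(\Psi(\theta);a)}\det(I+sH)\,d\theta\le e^2p(y|a).$$

Taking the infimum over $a\in E$ proves (2.3). □

**Corollary 2.1.** *Under the same conditions, let $t>0$. For all $b\in E$ outside a set of Lebesgue measure at most $e^{5/2}(2\pi)^{d/2}/t$, every mode satisfies*

$$\mathrm{GBIC}(\theta)\ge-\log g(y|\theta)-\log p(y|b)-\log t. \tag{2.4}$$

*Proof.* Since $\pi(\theta|b)\le(2\pi)^{-d/2}e^{1/2-|\theta-b|}$,

$$\frac{e^{-\mathrm{GBIC}(\theta)}}{g(y|\theta)}\le(2\pi)^{d/2}e^{1/2}\,\frac{e^{Q(\theta;b)-|\theta-b|}}{\det H(\theta)}.$$

Apply (2.3) with $s=0$ and Markov's inequality. □

Thus, for most prior means and at any sample size, the Laplace approximation is at most a constant times the geometric mean of the fitted likelihood and the exact marginal likelihood.

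## 3 Consistency of GBIC in (2.1)

Suppose that every $g_k$ is infinitely differentiable in $\theta$, and that the data have density $g_0=g_T(\cdot|\theta_0)$. Put $r=d_T$ and

$$\ell_k(\theta)=\log\frac{g_k(y|\theta)}{g_0(y)},\qquad D_k(\theta)=-\mathbf E\,\ell_k(\theta)\ge0.$$

Thus $D_k$ is the Kullback–Leibler divergence for the whole sample. Let $p_k$ be the marginal likelihood of $M_k$, let $\widehat\theta_T$ be a global posterior maximizer in $M_T$, and let $\gamma$ denote standard normal measure.

We write $U\lesssim V$ if, for each $\epsilon>0$, there is a constant $C$ such that

$$U\le CN^\epsilon e^{\epsilon|\theta|^2}V\qquad\text{for all }N\text{ and }\theta.$$

The constant may depend on $\theta_0$ and on the order of any derivative involved. For example, $e^{c|\theta|}(\log N)^c\lesssim1$ for every $c>0$.

**Theorem 3.1.** *Let $(b_1,\dots,b_R)$ be drawn from any Lebesgue density, independently of the data. Under Assumptions 3.1–3.3 below, the following hold for almost every $\theta_0$, with probability taken over the data and the prior means.*

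*(a) For every $k$ and $\eta>0$, with probability tending to one, every mode $\theta$ of $M_k$ satisfies*

$$\mathrm{GBIC}_k(\theta)-\mathrm{GBIC}_T(\widehat\theta_T)\ge\frac12\left(2\log\frac{p_T}{p_k}\right)-\eta\log N. \tag{3.1}$$

*(b) If Assumption 3.4 also holds, there is $c>0$ such that*

$$\Pr\left\{\mathrm{GBIC}_k(\theta)-\mathrm{GBIC}_T(\widehat\theta_T)\ge c\log N\text{ for all }k\ne T\text{ and all modes }\theta\text{ of }M_k\right\}\to1. \tag{3.2}$$

The assumptions are required for every $k$ and almost every $\theta_0$.

**Assumption 3.1** (Smoothness). *For every multi-index $\alpha$, including zero, $\{\mathbf E|\partial^\alpha\ell_k(\theta)|^2\}^{1/2}\lesssim N$.*

**Assumption 3.2** (Variance). $\operatorname{Var}\ell_k(\theta)\lesssim1+D_k(\theta)$.

**Assumption 3.3** (Local identifiability of $M_T$). *There are smooth maps $m_k:\mathbb R^{d_k}\to\mathbb R^r$, not depending on $N$ or $\theta_0$, such that $|\partial^\alpha m_k|\lesssim1$ for all $\alpha$ and*

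$$N|m_k(\theta)-m_T(\theta_0)|^2\lesssim1+D_k(\theta).$$

*The Jacobian matrix of $m_T$ is nonsingular almost everywhere.*

**Assumption 3.4** (Separation). *There is $\delta\in(0,1]$ with the following property. For each $k\ne T$ with $d_k\ge r$, some measurable $h_k$, not depending on $N$ or $\theta_0$, satisfies*

$$Nh_k(\theta)^2\lesssim1+D_k(\theta),\qquad\gamma\{|h_k|\le t\}\le Ct^\delta\quad(t>0).$$

In applications, $m_k$ is a vector of moments and $h_k=0$ is a restriction that $M_T$ satisfies identically. The assumptions are unaffected by linear reparametrization, apart from a change of $\delta$ given by Hölder's inequality.

*Proof.* It suffices to let each $b_k$ be uniform on an arbitrary ball of diameter one. The conditional error probability then tends to zero locally in Lebesgue measure, and so does its integral against any density.

Fix $\eta\in(0,1/16)$. Constants in $O(\eta)$ will depend only on the dimensions. For a given candidate, drop the index $k$ and put

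$$v=m_T(\theta_0),\qquad\Theta_N=\{\theta:|\theta|^2\le L\log N\},\qquad L=16(4d+r+1).$$

By Assumption 3.3, inverse images of null sets under $m_T$ are null. We may therefore assume that the conclusions of Lemma A.2 hold at $v$ for every candidate. Define

$$q(\theta)=\ell(\theta)-\tfrac12|\theta-b|^2,\qquad F=-2\log(p/g_0),$$

$$G(\theta)=\mathrm{GBIC}(\theta)+2\log g_0=-2q(\theta)+\log\det H(\theta).$$

We work on the event of Lemma A.1, which does not involve $b$, and take $N$ large. Part (i) of that lemma gives

$$q(\theta)\le4d\log N-|\theta|^2/8\qquad(\theta\in\mathbb R^d). \tag{3.3}$$

In particular, a global maximizer exists and the marginal likelihood is finite.

By Theorem 2.1 and Markov's inequality, the integrand of (2.3) is at most $N^\eta$ for both $s=0$ and $s=N^{-1/2-\eta}$, outside a further event of probability $O(N^{-\eta})$. For these two values of $s$, every $s$-regular mode then satisfies

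$$G(\theta)-\tfrac12F\ge-q(\theta)-|\theta-b|+\log\det\{I+sH(\theta)\}-2\eta\log N. \tag{3.4}$$

The rest of the argument is deterministic.

**Step 1. The criterion of the true model.** We have $q(\widehat\theta_T)\ge q(\theta_0)=-|\theta_0-b_T|^2/2$. Hence $\widehat\theta_T\in\Theta_N$ by (3.3), and Lemma A.1(ii) gives

$$G_T(\widehat\theta_T)\le\{r+O(\eta)\}\log N. \tag{3.5}$$

**Step 2. The exact marginal likelihoods.** We split $p/g_0=\int e^\ell\pi\,d\theta$ into three parts.

The complement of $\Theta_N$ contributes $O(N^{-r-1})$ by (3.3). The part of $\Theta_N$ with $D>4N^\eta$ contributes at most $e^{-N^\eta}$ by Lemma A.1(iii). On the remaining set

$$V_N=\{\theta\in\Theta_N:D(\theta)\le4N^\eta\},$$

we have $e^\ell\le N^\eta$, and the prior density is at most $N^{o(1)}$ times the standard normal density. Thus

$$p/g_0\le O(N^{-r-1})+N^{2\eta}\gamma(V_N).$$

Put $t_N=N^{-1/2+\eta}$. Assumption 3.3 gives $|m-v|\le t_N$ on $V_N$. Lemma A.2(ii), with $h=0$ and $\delta=0$, gives $\gamma(V_N)\le t_N^{r-\eta}$. In particular,

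$$F_T\ge\{r-O(\eta)\}\log N. \tag{3.6}$$

Suppose that Assumption 3.4 holds and $k\ne T$. If $d_k\ge r$, then also $|h_k|\le t_N$ on $V_N$, so $\gamma(V_N)\le t_N^{r+\delta-\eta}$. If $d_k<r$, then $V_N$ is empty by Lemma A.2(i). In both cases,

$$F_k\ge\{r+\delta-O(\eta)\}\log N. \tag{3.7}$$

**Step 3. An arbitrary mode.** We show that every mode of every candidate satisfies

$$G(\theta)-\tfrac12F\ge\{r/2-O(\eta)\}\log N. \tag{3.8}$$

(i) $q(\theta)\le-r\log N$. By (3.3), $|\theta|^2\le C|q(\theta)|$, and so $|\theta-b|\le|q(\theta)|/2$ for large $N$. Now (3.4) with $s=0$ gives (3.8).

(ii) $q(\theta)>-r\log N$. By (3.3), the unit ball about $\theta$ lies in $\Theta_N$. Since $\ell\ge q$, Lemma A.1(iii) gives $\theta\in V_N$, and hence $|m(\theta)-v|\le t_N$. By Lemma A.2(i), there is an $r$-dimensional subspace on which the Jacobian matrix satisfies $|\nabla m(\theta)u|\ge N^{-\eta}|u|$.

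Take a unit vector $u$ in this subspace and put $x=\theta+N^{-1/4}u$. Taylor's theorem gives

$$|m(x)-v|\ge N^{-1/4-\eta}-N^{-1/2+o(1)}-t_N\ge\tfrac12N^{-1/4-\eta}.$$

Assumption 3.3 now gives $D(x)\ge N^{1/2-2\eta-o(1)}$. By Lemma A.1(iii),

$$q(x)\le-N^{1/2-3\eta}.$$

On the other hand, $\nabla q(\theta)=0$, so Lemma A.1(ii) gives

$$q(x)\ge-r\log N-\tfrac12N^{-1/2}u'H(\theta)u-N^{1/4+\eta}.$$

Since $\eta<1/16$, these inequalities imply $u'H(\theta)u\ge N^{1-3\eta}$. By the Courant–Fischer theorem, $H(\theta)$ has $r$ eigenvalues of at least this size.

Take $s=N^{-1/2-\eta}$. Since $H(\theta)\succeq0$, Lemma A.1(ii) shows that

$$-N^{1/2}I\preceq H\preceq(1+N^{1+\eta})I$$

on the ball of radius $s$ about $\theta$. Thus $\theta$ is $s$-regular, and

$$\log\det\{I+sH(\theta)\}\ge r(1/2-4\eta)\log N.$$

Finally, $q(\theta)\le\eta\log N$ and $|\theta-b|=O(\sqrt{\log N})$. Substitution in (3.4) proves (3.8).

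**Step 4. Conclusion.** By (3.5) and (3.8),

$$G_k(\theta)-G_T(\widehat\theta_T)\ge\tfrac12(F_k-r\log N)-O(\eta)\log N.$$

Since $\eta$ is arbitrary, (3.6) gives (a). Likewise, (3.7) gives (b) for any $c<\delta/2$. □

**Remark 3.1.** There is also a conclusion for fixed prior means. In the proof of (b), only the event leading to (3.4) involves $b$. Its conditional failure probability $e_N(b)$ has average $O(N^{-\eta})$, so $\sum_Ne_N(b)/N<\infty$ for almost every $b$. By Kronecker's lemma, for almost every fixed $(b_1,\dots,b_R)$, (3.2) holds as $N\to\infty$ outside a set of integers of density zero.

## 4 Examples

### 4.1 Markov-Switching Regression Systems

Let $x_t\in\mathbb R^K$ be bounded and i.i.d., with $\mathbf Ex_tx_t'$ nonsingular. An intercept is allowed. Let $S_t$ be an unobserved stationary Markov chain on $\{1,\dots,n\}$, independent of the regressors, with positive transition probabilities $P_{ij}$. Given the chain and the regressors, the response vectors are independent, with

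$$y_t\sim\mathcal N(C_{S_t}x_t,\Sigma_{S_t}). \tag{4.1}$$

A candidate specifies the number $n\ge1$ of regimes and the set $A$ of columns in which $C_1,\dots,C_n$ may be nonzero. Its parameter consists of these columns, the Cholesky factors of the $\Sigma_j$ with logarithms taken on the diagonal, and the logits $\log(P_{ij}/P_{in})$ for $j<n$.

**Theorem 4.1.** *Consider any finite set of distinct candidates $(n,A)$ containing the true one, with normal priors randomized as in Theorem 3.1. For almost every true parameter, (3.1) and (3.2) hold. Thus GBIC consistently selects both the number of regimes and the explanatory variables.*

The proof is in Appendix B. It needs no lower bound on the variances or the transition probabilities, although the likelihood can be unbounded.

### 4.2 Neural Networks

Let $x_t$ be i.i.d. uniform on $[-1,1]^K$, and let

$$y_t=f_\theta(x_t)+\varepsilon_t,\qquad f_\theta(x)=\sum_{j=1}^na_j\tanh(w_j'x+c_j),$$

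with independent standard normal errors and $\theta=(a_j,w_j,c_j)_{j\le n}$.

**Theorem 4.2.** *Consider any finite set of widths $n\ge1$ containing the true one, with normal priors randomized as in Theorem 3.1. For almost every true parameter, (3.1) and (3.2) hold.*

This is also proved in Appendix B.

### 4.3 The Fraction One Half and the Role of the Prior Mean

Consider i.i.d. bivariate normal observations with identity covariance. Their mean is $(\mu,0)$ under $M_T$ and $(\mu,f(u))$ under a competitor $M_k$, where $u\in\mathbb R^n$ and $f$ is a nonzero polynomial with $f(0)=0$. The priors have identity covariance, and $b$ denotes the prior mean of $u$. Assumptions 3.1–3.4 hold with $m=\mu$ and $h=f$, by direct calculation and Lemma B.1(ii).

Let $\Delta_N=\mathrm{GBIC}_k-\mathrm{GBIC}_T$, with both criteria evaluated at global posterior maximizers.

**Theorem 4.3.**

*(i) If $f(u)=|u|^2$ and $b\ne0$, then $\Delta_N/\{2\log(p_T/p_k)\}$ converges in distribution to a variable that takes the values $(n+1)/(2n)$ and $1$ with probability $1/2$ each. Hence the fraction $1/2$ in (3.1) cannot be replaced by a larger universal constant.*

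*(ii) If $f(u)=|u|^2+u_1^4$, $n\ge3$ and $b=0$, then $\Pr\{\Delta_N<0\}\to1/2$. This happens although $p_k/p_T\to0$ in probability and the Hessians are positive definite with probability tending to one.*

*Proof.* The parameter $\mu$ contributes $O_p(1)$ to both comparisons. Let $z$ be $\sqrt N$ times the sample mean of the second coordinate. It is standard normal for every $N$, so we may compute limits with $z\ne0$ fixed. Put

$$q(u)=z\sqrt Nf(u)-\tfrac12Nf(u)^2-\tfrac12|u-b|^2.$$

At a maximizer $\widehat u$ we have $-|b|^2/2\le q(\widehat u)\le z^2/2$. Hence $\Delta_N=\log\det H+O_p(1)$, where $H=-\nabla^2q(\widehat u)$. In both cases, rescaling $u$ by $N^{1/4}$ in $\int e^q\,du$ and using dominated convergence gives

$$2\log(p_T/p_k)=(n/2)\log N+O_p(1).$$

(i) The maximizer is $\widehat u=\rho b/|b|$, where $\rho$ is the unique positive root of

$$2N\rho^2-2z\sqrt N+1=|b|/\rho.$$

It follows that $H=(|b|/\rho)I+4N\widehat u\widehat u'$. If $z>0$, then $\rho\sim z^{1/2}N^{-1/4}$ and $\det H\asymp N^{(n+1)/4}$. If $z<0$, then $\rho\sim|b|/(2|z|\sqrt N)$ and $\det H\asymp N^{n/2}$.

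(ii) If $z<0$, then $\widehat u=0$ and $H=(1+2|z|\sqrt N)I$, so $\det H\to\infty$.

Let $z>0$. On each level set of $f$, the norm $|u|$ is smallest exactly on the first axis. Thus $\widehat u=\pm\rho e_1$. Writing

$$2q=z^2-(z-\sqrt Nf)^2-|u|^2$$

and comparing with a point where $f=z/\sqrt N$, we find $\rho^2\sim z/\sqrt N$. Stationarity gives $z\sqrt N-Nf(\widehat u)=1/(2+4\rho^2)$. Therefore $H$ is diagonal, with

$$H_{11}\sim4z\sqrt N,\qquad H_{ii}=\frac{2\rho^2}{1+2\rho^2}\sim\frac{2z}{\sqrt N}\quad(i\ge2).$$

Hence $\det H\asymp N^{1-n/2}\to0$. □

## 5 Conclusion and Discussion

In a singular model, GBIC can be a poor approximation and still be a consistent criterion. In Theorem 4.3(i), it overstates the marginal likelihood by a factor of order $N^{(n-1)/8}$ with limiting probability one half. Theorem 3.1 shows that, under its assumptions, such errors cost at most half of the evidence against a competitor. Since all modes of the competitor are covered, stopping an optimizer at a nearly flat local mode cannot reverse the comparison asymptotically. The true model is evaluated at its global maximizer.

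The prior mean matters more than it does in regular models. In Theorem 4.3(ii), the customary zero mean makes GBIC inconsistent, while an arbitrarily small random perturbation of that mean restores consistency.

We have not proved convergence along all sample sizes for almost every *fixed* prior mean; Remark 3.1 leaves out a set of density zero. Our proof also uses normal prior tails, and so does not cover gamma or Dirichlet priors. For demand analysis, it remains to extend Theorem 4.1 to serially dependent regressors and cross-equation restrictions.

## A Two Lemmas for Theorem 3.1

In this appendix, $\Theta_N=\{|\theta|^2\le L\log N\}$ for an arbitrary $L>0$. On this set, $U\lesssim V$ implies $U\le N^{o(1)}V$ uniformly.

**Lemma A.1.** *Under Assumptions 3.1 and 3.2, for every $L,\eta>0$, the following hold with probability tending to one.*

*(i) $\ell(\theta)\le3d\log N+|\theta|^2/8$ on $\mathbb R^d$.*

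*(ii) $\|\nabla^2\ell\|\le N^{1+\eta}$ and $\|\nabla^3\ell\|\le N^{1+\eta}$ on $\Theta_N$.*

*(iii) $\ell(\theta)\le\min\{\eta\log N,\ N^\eta-D(\theta)/2\}$ on $\Theta_N$.*

*Proof.* Apply Sobolev's inequality on each unit cube and sum over the cubes. Assumption 3.1 gives, for every $j$ and $\epsilon>0$,

$$\mathbf E\sup_\theta e^{-2\epsilon|\theta|^2}\|\nabla^j\ell(\theta)\|^2\le CN^{2+\epsilon}. \tag{A.1}$$

This proves (ii).

For (i), take $\epsilon=1/\{16(d+1)\}$. By (A.1) and $\mathbf Ee^{\ell(\theta)}=1$, with probability tending to one we have

$$|\nabla\ell(\theta)|\le N^2e^{\epsilon|\theta|^2}\text{ for all }\theta,\qquad\int e^{\ell(x)-\epsilon|x|^2}dx\le\sqrt N.$$

On the ball of radius $N^{-2}e^{-\epsilon(|\theta|+1)^2}$ about $\theta$, we then have $\ell\ge\ell(\theta)-1$. Restricting the integral to this ball gives

$$\ell(\theta)\le(2d+\tfrac12)\log N+(d+1)\epsilon(|\theta|+1)^2+C,$$

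which implies (i).

For (iii), fix a large integer $j$ and put $A=N^{2d/j}$. Cover $\Theta_N$ by $AN^{o(1)}$ cubes of side $N^{-2/j}$. On each cube, let $P$ be the Taylor polynomial of $\ell$ of degree $j-1$ about the center. By (A.1), the supremum of $|\ell-P|$ over all cubes has $L^2$ norm at most $N^{-1+o(1)}$. Hence, on $\Theta_N$ and for large $N$,

$$|\mathbf EP+D|\le1,\qquad\operatorname{Var}P\le N^{o(1)}(1+D).$$

For each cube, choose an orthonormal basis $\xi_1,\dots,\xi_a$ of the span in $L^2$ of the centered coefficients of $P$. Then $a\le j^d$ and

$$P(\theta)=\phi_0(\theta)+\sum_{i=1}^a\phi_i(\theta)\xi_i.$$

Here the $\phi_i$ are nonrandom polynomials of degree less than $j$, with $\phi_0=\mathbf EP$ and $\sum_{i\ge1}\phi_i^2=\operatorname{Var}P$.

By Chebyshev's inequality and a union bound, with probability tending to one we have $|\xi|\le A$ and $|\ell-P|\le1$ on every cube. On this event,

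$$\ell\le-D+2+AN^{o(1)}\sqrt{1+D}\le A^3-D/2\qquad\text{on }\Theta_N. \tag{A.2}$$

In particular, $\ell<0$ where $D>2A^3$. Where $D\le2A^3$, every $|\phi_i|$ is at most $3A^3$. Within each cube, group these points according to the integer parts of $A\phi_0,\dots,A\phi_a$.

We use the fact that $n$ polynomials of degree at most $j$ in $d$ variables realize at most $C_{d,j}n^d$ sign patterns in $\{-,0,+\}^n$ (Warren, 1968; Pollack and Roy, 1993). The groups are determined by the signs of $O(A^4)$ polynomials. Thus there are $O(A^{4d})$ groups per cube, and at most $A^{4d+1}N^{o(1)}$ in total.

Choose a nonrandom representative of each group. Since $\mathbf Ee^\ell=1$, with probability tending to one all representatives have $\ell\le(4d+2)\log A$. Within a group, $\ell$ varies by at most $a+3$. Taking $j$ large in this bound and in (A.2) proves (iii). □

Let $\sigma_r$ denote the $r$-th largest singular value, interpreted as zero when $d<r$.

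**Lemma A.2.** *Let $m:\mathbb R^d\to\mathbb R^r$ be smooth, with $|\partial^\alpha m|\lesssim1$ for every $\alpha$. Let $h$ satisfy $\gamma\{|h|\le t\}\le Ct^\delta$ for some $\delta\ge0$. For almost every $v\in\mathbb R^r$, the following hold for all $L,\eta>0$.*

*(i) For large $N$, if $\theta\in\Theta_N$ and $|m(\theta)-v|\le N^{-\eta}$, then $\sigma_r(\nabla m(\theta))>N^{-\eta}$.*

*(ii) For small $t$, $\gamma\{|m-v|\le t,\ |h|\le t\}\le t^{r+\delta-\eta}$.*

*Proof.* It suffices to treat rational $L$ and $\eta$.

(i) We use the following case of the quantitative Sard theorem (Yomdin, 1983; Yomdin and Comte, 2004, Chapter 9). Suppose that $f$ maps the unit ball of $\mathbb R^d$ into $\mathbb R^r$, with derivatives of orders $1,\dots,2d$ bounded by one. Then, for $0<t\le1$, the image of $\{\sigma_r(\nabla f)\le t\}$ can be covered by $C_{d,r}t^{-r+1/2}$ balls of radius $t$. For $d<r$, this is immediate from the Lipschitz bound.

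Put $t_i=2^{-i\eta}$ and $\rho_i=\{L(i+1)\log2\}^{1/2}$. The theorem applies to $f(x)=m(\rho_ix)/A_i$ for some $A_i\ge\max(1,\rho_i)$ with $A_i=2^{o(i)}$. Hence the $t_i$-neighborhood of

$$\{m(\theta):|\theta|\le\rho_i,\ \sigma_r(\nabla m(\theta))\le t_i\}$$

has Lebesgue measure at most $CA_i^rt_i^{1/2}$. These bounds are summable, so almost every $v$ belongs to only finitely many of the neighborhoods. For $2^i<N\le2^{i+1}$, this gives (i).

(ii) By Fubini's theorem,

$$\int\gamma\{|m-v|\le t,\ |h|\le t\}\,dv\le Ct^{r+\delta}.$$

The set of $v$ at which the integrand exceeds $t^{r+\delta-\eta/2}$ therefore has measure at most $Ct^{\eta/2}$. Apply the Borel–Cantelli lemma along $t=2^{-i}$, and use monotonicity in $t$. □

## B Proofs of Theorems 4.1 and 4.2

**Lemma B.1.**

*(i) Suppose that a family of real analytic functions on $\mathbb R^d$ separates the points of some nonempty open set. Then some $d$ of them have an almost everywhere nonsingular Jacobian matrix.*

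*(ii) Let $\theta\mapsto\omega$ be a diffeomorphism of $\mathbb R^d$ onto an open set, with $|\omega|+|\det(\partial\theta/\partial\omega)|\le e^{C(1+|\theta|)}$. If $h$ is a nonzero polynomial in $\omega$, then $\gamma\{|h|\le t\}\le C't^\delta$ for some $\delta>0$.*

*Proof.* (i) Suppose that the maximal rank of the gradients on the open set is less than $d$. Near a point of maximal rank, the constant rank theorem gives a curve along which every function is constant. This is a contradiction. Hence some Jacobian determinant is a nonzero analytic function, and its zero set is null.

(ii) Under $\gamma$, the vector $\omega$ has a bounded density and moments of every order. Let $h$ have degree $j\ge1$, the constant case being trivial. After a rotation, the coefficient of $\omega_1^j$ is a nonzero constant. Factoring in $\omega_1$ shows that $\{|\omega|\le\rho,\ |h|\le t\}$ has Lebesgue measure at most $C\rho^{d-1}t^{1/j}$. Take $\rho=t^{-1/(2jd)}$. □

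*Proof of Theorem 4.1.* We verify Assumptions 3.1–3.4. Write $z_t=(x_t,y_t)$. Let $\kappa$ be the smallest transition probability under $\theta$ or $\theta_0$, so that $\kappa^{-1}\le e^{C(1+|\theta|)}$.

Given any stretch of observations, the regimes form a Markov chain whose transition probabilities have the form

$$\frac{P_{ij}w_j}{\sum_lP_{il}w_l}\ge\kappa\frac{w_j}{\sum_lw_l}.$$

Here the weights $w_j$ depend only on the observations from the new time onward. Each transition therefore contracts total variation by the factor $1-\kappa$. This is the standard forgetting argument (Douc et al., 2004).

Write $\ell=\sum_tf_t$, where $f_t$ is the log ratio of the one-step predictive densities. Each predictive density is a mixture of the normal densities in (4.1), so

$$|f_t|\le e^{C(1+|\theta|)}(1+|y_t|^2). \tag{B.1}$$

**Assumption 3.1.** For $\alpha=0$, use (B.1). For $\alpha\ne0$ we use cumulants, as in Bickel et al. (2002).

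The complete-data log-likelihood is a sum of terms $u_t(S_{t-1},S_t)$, the first of which depends only on $S_1$. Their derivatives of orders at most $|\alpha|$ are bounded by

$$W=e^{C(1+|\theta|)}\max_{t\le N}(1+|y_t|^2).$$

Differentiating the logarithm of the sum over regime paths expresses $\partial^\alpha\ell$ as a finite sum of conditional joint cumulants of derivatives of $\sum_tu_t$.

Expand a cumulant of order $j$ by multilinearity. Consider a term whose ordered time indices have largest gap $a\ge1$. If the variables on the two sides of the gap were independent, the cumulant would vanish. Their joint law is within $(1-\kappa)^{a-1}$ of the product law, so the term is at most $CW^j(1-\kappa)^{a-1}$ in absolute value.

There are at most $CN(a+1)^j$ such terms, and $N$ terms with all indices equal. Summation gives the bound $CNW^j\kappa^{-j-1}$, whose $L^2$ norm is $\lesssim N$.

**Assumption 3.2.** We use $x^2\le(2+|x|)(e^x-1-x)$ and $\mathbf Ee^{f_t}=1$. Splitting at $|y_t|=1+\log N$ and applying (B.1) gives $\mathbf Ef_t^2\lesssim-\mathbf Ef_t+N^{-1}$. Hence

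$$\sum_t\mathbf Ef_t^2\lesssim1+D.$$

Put $\tau=\lceil\kappa^{-1}\log(2N/\kappa)\rceil$, so that $\tau\lesssim1$. Define $\widetilde f_t$ like $f_t$, but conditioning on at most $\tau$ preceding observations. Under either parameter, the two predictive laws of $S_t$ differ by at most $(1-\kappa)^\tau$ and have all entries at least $\kappa$. Thus $|f_t-\widetilde f_t|\le1/N$.

The true chain is finite and geometrically mixing. For $u>t+\tau$, the absolute correlation of $\widetilde f_t$ and $\widetilde f_u$ is therefore at most $C\rho^{u-t-\tau}$, where $C$ and $\rho<1$ depend only on $\theta_0$. Consequently,

$$\operatorname{Var}\ell\le2+C\tau\sum_t\mathbf E\widetilde f_t^{\,2}\lesssim1+D.$$

**Assumption 3.3.** For a polynomial $\psi$, put $\mu_\psi(\theta)=\mathbf E_\theta\psi(z_1,z_2)$. We first show that

$$N|\mu_\psi(\theta)-\mu_\psi(\theta_0)|^2\lesssim1+D(\theta). \tag{B.2}$$

Divide the sample into blocks of length $\tau+2$. For a given block, let $\nu_0$ be the true law of its last two observations. Let $\nu$ be their conditional law under $\theta$ given the earlier blocks, averaged over the true law of those blocks. By the chain rule, data processing and convexity, the sum of $\mathrm{KL}(\nu_0,\nu)$ over the blocks is at most $D$.

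By forgetting, $|\nu(\psi)-\mu_\psi(\theta)|\lesssim1/N$. By the Cauchy–Schwarz inequality and the bound of squared Hellinger distance by Kullback–Leibler divergence,

$$|\nu(\psi)-\nu_0(\psi)|^2\le2\{\nu(\psi^2)+\nu_0(\psi^2)\}\mathrm{KL}(\nu_0,\nu)\lesssim\mathrm{KL}(\nu_0,\nu).$$

Summing over the blocks proves (B.2). If there is no complete block, then $N\lesssim1$ and (B.2) is immediate.

Put $\Pi_{ij}=\Pr(S_1=i,S_2=j)$ and $\omega=(\Pi,C_j,\Sigma_j)_{j\le n}$. The matrix $\Pi$ ranges over the positive matrices with total sum one and matching row and column sums. In affine coordinates, $\theta\mapsto\omega$ satisfies the conditions of Lemma B.1(ii). Each $\mu_\psi$ is a polynomial in $\omega$, and all its derivatives in $\theta$ are $\lesssim1$.

The moments determine the law of $(z_1,z_2)$, since its moment generating function is finite. Given the regressors, this law is a normal mixture with weights $\Pi_{ij}$. Finite normal mixtures are identifiable (Yakowitz and Spragins, 1968), and $\mathbf Ex_tx_t'$ is nonsingular. Hence, when the $\Sigma_j$ are distinct, the law determines $\omega$ up to relabeling.

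Lemma B.1(i) now supplies $r$ moments with an almost everywhere nonsingular Jacobian matrix on $M_T$. Let $m_k$ consist of these same moments under $M_k$.

**Assumption 3.4.** Let $(n_T,A_T)$ be the true candidate. Any other candidate with $d_k\ge r$ has $A\not\subset A_T$ or $n>n_T$.

If $A\not\subset A_T$, let $h$ be an entry, in a column belonging to $A\setminus A_T$, of

$$\mathbf E_\theta(y_1x_1')(\mathbf Ex_1x_1')^{-1}=\sum_j\Pr(S_1=j)C_j.$$

If $n>n_T$, let $y_{t1}$ be the first coordinate of $y_t$ and put

$$h=\det\left(\mathbf E_\theta\,y_{11}^{2i}y_{21}^{2l}\right)_{i,l=0}^{n_T}=\det(V\Pi V'),\qquad V_{ij}=\mathbf E_\theta(y_{11}^{2i}\mid S_1=j).$$

This determinant vanishes for a model with $n_T$ regimes, because the matrix then has rank at most $n_T$. To see that it is not identically zero on $M_k$, take all $C_j=0$, distinct first-coordinate variances, and $\Pi$ symmetric and positive definite. Then $V$ is a row-scaled Vandermonde matrix of rank $n_T+1$, and $h>0$.

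In both cases, $h$ is a polynomial in finitely many moments and vanishes on $M_T$. Thus $Nh^2\lesssim1+D$ by (B.2). It is also a nonzero polynomial in $\omega$, so Lemma B.1(ii) applies. □

*Proof of Theorem 4.2.* Put $e_\theta=f_\theta-f_{\theta_0}$, and let $\|\cdot\|$ be the $L^2$ norm for the input distribution. Then

$$\ell=\sum_t\{\varepsilon_te_\theta(x_t)-\tfrac12e_\theta(x_t)^2\},\qquad D=\tfrac12N\|e_\theta\|^2.$$

Every derivative of $f_\theta(x)$ in $(x,\theta)$ grows at most polynomially in $\theta$. This gives Assumptions 3.1 and 3.2.

Suppose that all $a_j$ and $w_j$ are nonzero and that no two pairs $(w_j,c_j)$ agree up to sign. Then $f_\theta$ determines $\theta$ up to permutations and sign changes (Sussmann, 1992). The inner products of $f_\theta$ with polynomials determine $f_\theta$. Lemma B.1(i) and the Cauchy–Schwarz inequality therefore give Assumption 3.3, with $m_k$ consisting of $r$ such inner products.

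For Assumption 3.4, we need only consider $d_k>r$. The Taylor coefficients of $f_\theta$ at $x=0$ also determine $f_\theta$. They are polynomials in $\omega=(a_j,w_j,\tanh c_j)_{j\le n}$. By Lemma B.1(i), some vector $\zeta$ of $r+1$ coefficients has a range with nonempty interior under $M_k$.

Under $M_T$, these coefficients are $r+1$ polynomials in $r$ variables. They therefore satisfy a nontrivial polynomial identity $P(\zeta)=0$. Under $M_k$, $h=P(\zeta)^2$ is a nonzero polynomial in $\omega$, and Lemma B.1(ii) applies.

Finally, Sobolev embedding and interpolation give, for a sufficiently large $j$,

$$|\zeta(\theta)-\zeta(\theta_0)|\le C\|e_\theta\|^{1/2}\|e_\theta\|_{W^{j,2}}^{1/2}\lesssim\|e_\theta\|^{1/2}.$$

Hence $h\lesssim\|e_\theta\|$ and $Nh^2\lesssim D$. □
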